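\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{result}{Result}

\newcommand{\opt}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Efficiency of Random Serial Dictatorship\\ with Dichotomous Preferences and Random Tie-breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case social welfare of \emph{Random Serial Dictatorship} in one-sided matching with \emph{dichotomous preferences} and uniformly random tie-breaking. Adamczyk, Sankowski and Zhang proved that its approximation ratio is at most $3$, and their simulations gave an instance with ratio about $2.28$. We show that the ratio, taken over all market sizes, is exactly $1/\rho$, where $\rho$ is the value of an explicit variational problem, and that $2.358<1/\rho<2.362$. We also sharpen their guarantee $\frac1e\frac{\nu^2}{n}$ for values in $[0,1]$, where $\nu$ is the maximum welfare and $n$ is the number of agents and of items. Random Serial Dictatorship obtains $\frac12\frac{\nu^2}{n}$, and no universally truthful mechanism has a better constant. For small $\eps>0$, $n\ge\eps^{-2}$ and $\nu\le\eps^3n$, we give a symmetric mechanism that is truthful in expectation and obtains $(1-4\eps)\frac{\nu^2}{n}$. The limiting constant $1$ is optimal for such mechanisms.
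\end{abstract}

\section{Introduction}

In a one-sided matching problem, $n$ indivisible items are to be given to $n$ agents, one item each, without payments. The values that agents have for items are private. The standard mechanism is \emph{Random Serial Dictatorship (RSD)}: agents move in a uniformly random order, and each takes a best item among those left. RSD is truthful and symmetric. We ask how much of the maximum social welfare it retains.

With unrestricted values RSD may retain only about a $1/n$ fraction. Adamczyk, Sankowski and Zhang~\cite{ASZ} therefore considered two restricted domains. In the first, that of \emph{dichotomous preferences}, every value is $0$ or $1$, and an agent chooses uniformly at random among his best available items. Welfare is then lost in two ways. An agent who likes several items may take one that another agent needed. An agent who likes none of the remaining items still takes one. It is proved in~\cite{ASZ} that RSD is nevertheless a $3$-approximation. The authors expected the true ratio to be smaller, and simulated an instance on which it is about $2.28$. We know of no later improvement of either number. Our main result identifies the ratio.

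\begin{result}\label{res:main}
With dichotomous preferences and uniformly random tie-breaking, the worst-case approximation ratio of RSD over all market sizes is exactly $1/\rho$, where $\rho$ is defined in~\eqref{eq:rho}. Moreover, $0.4235\le\rho\le0.424$, so $2.358<1/\rho<2.362$.
\end{result}

The guarantee holds for every $n$, with no error term. To prove it, we divide each unit of welfare between an agent and an item according to the time of their match. This leads to a linear program. We then turn solutions of the dual program into random instances on which the analysis loses nothing in the limit. In these instances, edge densities of different orders of magnitude make uniform tie-breaking behave like an adversarial priority order.

In the second domain, that of \emph{normalized von Neumann-Morgenstern preferences}, values lie in $[0,1]$. Write $\nu$ for the maximum welfare. It is shown in~\cite{ASZ} that RSD obtains $\frac1e\frac{\nu^2}{n}$ and that truthful mechanisms cannot guarantee more than $\frac{\nu^2}{n}$. The right constant turns out to depend on the notion of truthfulness.

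\begin{result}\label{res:half}
With normalized preferences, RSD has expected welfare at least $\frac12\frac{\nu^2}{n}$. No universally truthful mechanism guarantees a constant larger than $\frac12$, even when $\nu/n$ is arbitrarily small.
\end{result}

\begin{result}\label{res:one}
Let $0<\eps\le\frac14$ and $n\ge\eps^{-2}$. With normalized preferences, there is a symmetric mechanism that is truthful in expectation and has expected welfare at least $(1-4\eps)\frac{\nu^2}{n}$ whenever $\nu\le\eps^3n$. No mechanism that is truthful in expectation guarantees a constant larger than $1$.
\end{result}

\subsection{Related work}

The closest work is~\cite{ASZ}, whose model we use. Bhalgat et al.~\cite{BCK} showed that under RSD a $\frac12-o(1)$ fraction of the agents do at least as well as in any benchmark matching. Their proof removes an agent and reinserts him at every position. We use this idea throughout, and the guarantee in Result~\ref{res:half} is a short weighted version of their argument. They also used random instances in which blocks of items are exhausted one after another. Filos-Ratsikas et al.~\cite{FFZ} proved that RSD is a $\Theta(\sqrt n)$-approximation for unit-range and unit-sum values, and that truthful mechanisms cannot improve this order.

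If agents who like no remaining item take nothing, RSD is an $\frac{e}{e-1}$-approximation. This follows from the analysis of RANKING by Karp et al.~\cite{KVV}; see~\cite{BCK}, and see Krysta et al.~\cite{KMRZ} for ties and weights. That analysis does not cover the second kind of loss described above. Mechanisms other than RSD can be both truthful and optimal for dichotomous preferences~\cite{BM}; Result~\ref{res:main} concerns RSD itself. The method of dividing gains is due to Devanur et al.~\cite{DJK}, and Huang et al.~\cite{HTWZ} developed it for two random orders. Mahdian and Yan~\cite{MY} analyzed random arrivals with factor-revealing linear programs.

Cole et al.~\cite{CGG} and Abebe et al.~\cite{ACGH} designed truthful cardinal mechanisms for Nash welfare benchmarks. The menus in Result~\ref{res:one} borrow the trading rule of constant-product market makers; see~\cite{AC}.

\section{Preliminaries}

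\paragraph{The model}
There is a set $A$ of agents and a set $I$ of items, with $|A|=|I|=n$. Agent $a$ has value $v_a(i)$ for item $i$. The social welfare of a perfect matching is the sum of the values of its edges. We fix a matching $\opt$ of maximum welfare and denote this welfare by $\nu$. In the dichotomous setting, $a$ \emph{likes} $i$ if $v_a(i)=1$, and $a$ is \emph{happy} if he receives an item that he likes.

A deterministic mechanism is \emph{truthful} if no agent can ever increase his value by a false report. A randomized mechanism is \emph{universally truthful} if it is a distribution over deterministic truthful mechanisms. It is \emph{truthful in expectation} if no agent can ever increase his expected value by a false report. It is \emph{symmetric} if agents with equal reports receive equal lotteries.

\paragraph{RSD and the fallback list}
Steps of RSD are numbered $1,\dots,n$, and ties are broken uniformly at random. For dichotomous preferences we draw all the randomness in advance, as follows. Independently and uniformly, draw an order of the agents, an order of the liked items for each agent, and one common order of all items, called the \emph{fallback list}. An agent takes his first available liked item. If there is none, he takes the first available item of the fallback list.

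This process is RSD. An agent's own order is used only once. The choices made so far reveal about the fallback list only that certain items, now gone, preceded all items available at the time. This event is invariant under permuting the remaining items. Hence the first remaining item of the list is uniform among them.

Each agent now acts according to a strict order on $I$. We use the following standard fact.

\begin{lem}\label{lem:mono}
Let $J\subseteq J'$ be sets of items. If the best item under a fixed strict order is removed from each set (nothing is removed from an empty set), the inclusion still holds.
\end{lem}
\begin{proof}
The best item of $J'$ either lies outside $J$ or is also the best item of $J$.
\end{proof}

\paragraph{The constant $\rho$}
For $0\le\sigma\le\tau\le1$ let $w(\sigma,\tau)=(1-\tau)(1-\tau+\sigma)$. For a bounded measurable function $g:[0,1]\to[0,\infty)$ put
\[
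F_g(\sigma,\tau)=\int_0^\sigma(1-g(t))\,dt+\int_\sigma^\tau(1-t)\,dt+w(\sigma,\tau)\,g(\tau),
\]
and define
\begin{equation}\label{eq:rho}
\rho=\sup_g\ \inf_{0\le\sigma\le\tau\le1}F_g(\sigma,\tau).
\end{equation}
Note that $F_g(0,1)=\frac12$ and that
\begin{equation}\label{eq:split}
F_g(\sigma,\tau)=F_g(\sigma,1)-\tfrac12(1-\tau)^2+w(\sigma,\tau)\,g(\tau).
\end{equation}

\begin{lem}\label{lem:value}
$0.4235\le\rho\le0.424$.
\end{lem}
\begin{proof}
All decimals in this proof are exact. For $g=\frac12-\varphi$, expanding the definition gives
\[
Q(\sigma,\tau):=\tfrac12-F_g(\sigma,\tau)=w(\sigma,\tau)\varphi(\tau)+\tfrac12\sigma(\tau-\sigma)-\int_0^\sigma\varphi(t)\,dt .
\]

For the lower bound take $\varphi(t)=0.0765+0.153t+0.084t^2$. Then $g\ge0$ and
\begin{align*}
Q(\sigma,\tau)={}&0.0765-0.1455\tau^2-0.015\tau^3+0.084\tau^4\\
&+\sigma\tau(0.5765-0.069\tau-0.084\tau^2)-0.5765\sigma^2-0.028\sigma^3 .
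\end{align*}
The maximum of $0.01x-0.028x^3$ over $x\ge0$ is $\frac{0.02}{3}\sqrt{5/42}<0.00231$. Hence
\[
-0.028\sigma^3\le-0.01\sigma\tau^2+0.00231\tau^3 .
\]
Put $z=0.5765-0.079\tau-0.084\tau^2$. Since $\sigma\tau z-0.5765\sigma^2\le\tau^2z^2/2.306$, we get $Q\le0.0765+\tau^2B(\tau)$, where
\[
B(\tau)=-0.1455-0.01269\tau+0.084\tau^2+z^2/2.306 .
\]
The function $B$ is convex on $[0,1]$, because $B''\ge0.168-0.336z/2.306\ge0.084$. Also $B(0)=-0.001375$ and $B(1)=-0.07419+0.4135^2/2.306<0$. So $Q\le0.0765$, and $\rho\ge0.4235$.

For the upper bound take $\varphi(t)=0.076+0.152t+0.12t^2$ and $g_0=\frac12-\varphi$. Then
\[
Q(\tau/2,\tau)=0.076+\tau^2(0.036-0.109\tau+0.06\tau^2),\qquad Q(0.35,1)=0.076125 .
\]
The quadratic in parentheses decreases on $[0,0.35]$ to the value $0.0052$. Thus $F_{g_0}(\tau/2,\tau)\le0.424$ on this interval, and $F_{g_0}(0.35,1)<0.424$.

Suppose that some $g$ has $F_g\ge0.424$ everywhere, and let $d=g-g_0$. For $\tau\le0.35$ we have $w(\tau/2,\tau)\,d(\tau)\ge\int_0^{\tau/2}d$ and $w(\tau/2,\tau)\ge\frac12$. So the supremum $M$ of $\max\{-d,0\}$ on $[0,0.35]$ satisfies $M\le0.35M$. Hence $d\ge0$ on this interval. But then $F_g(0.35,1)\le F_{g_0}(0.35,1)<0.424$, a contradiction.
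\end{proof}

\section{Dichotomous preferences and RSD}\label{sec:dich}

\begin{thm}\label{thm:lower}
On every instance with dichotomous preferences, RSD with uniformly random tie-breaking has expected social welfare at least $\rho\nu$.
\end{thm}

To avoid an error term depending on $n$, we first show that well-behaved functions suffice in~\eqref{eq:rho}.

\begin{lem}\label{lem:regular}
For every $0<c<\rho$ there is a function $g:[0,\infty)\to[0,\frac12]$ such that $g(t)$ is nonincreasing, $t\,g(t)$ is nondecreasing, and $F_g(\sigma,\tau)\ge c$ for all $0\le\sigma\le\tau\le1$.
\end{lem}
\begin{proof}
Call $g$ \emph{feasible} if $F_g\ge c$ everywhere. Put $D_g(\sigma)=F_g(\sigma,1)-c$, and for $\tau<1$ put
\[
q_g(\sigma,\tau)=\frac{\frac12(1-\tau)^2-D_g(\sigma)}{w(\sigma,\tau)},\qquad
(\Gamma g)(\tau)=\max\Big\{0,\ \max_{0\le\sigma\le\tau}q_g(\sigma,\tau)\Big\}.
\]
Set $(\Gamma g)(1)=0$. By~\eqref{eq:split}, $g$ is feasible if and only if $D_g\ge0$ and $g\ge\Gamma g$. Decreasing $g$ increases $D_g$ and decreases $q_g$. Hence $\Gamma g$ is feasible whenever $g$ is.

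Start from any feasible function and iterate $\Gamma$. The iterates decrease pointwise to some $g$, and their functions $D$ converge uniformly to $D_g$. So $g$ is feasible and $g=\Gamma g$. In particular, $g$ is continuous on $[0,1)$ and $g(0)=c$. Since $D_g\ge0$, the function
\[
q(\sigma,\tau):=q_g(\sigma,\tau)=\frac{1-\tau}{2(1-\tau+\sigma)}-\frac{D_g(\sigma)}{w(\sigma,\tau)}
\]
is at most $\frac12$ and is nonincreasing in $\tau$. Thus $g\le\frac12$, and there is a least $b\in(0,\frac12]$ with $g(b)=b$. For $\tau\in[0,b]$ we have $g(\tau)\ge\tau$ and $g(\tau)>0$, so $g(\tau)=q(\sigma_\tau,\tau)$ for some $\sigma_\tau\le\tau$.

Let $0<\tau\le b$. The point $\sigma_\tau$ minimizes $F_g(\cdot,\tau)$ on $[0,\tau]$, since the value there is $c$. The derivative of $F_g(\cdot,\tau)$ at the right endpoint is $\tau(1-g(\tau))>0$, so $\sigma_\tau<\tau$. For every $\tau'\in[\sigma_\tau,\tau]$ we then have $g(\tau')\ge q(\sigma_\tau,\tau')\ge g(\tau)$. A continuous function with this property at every $\tau\in(0,b]$ is nonincreasing on $[0,b]$.

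Next let $0\le\tau<b$. At the point $(\sigma_\tau,\tau)$ we have $q\ge\tau$, and therefore
\[
\frac{\partial q}{\partial\tau}=\frac{q\cdot(2-2\tau+\sigma_\tau)-(1-\tau)}{w}\ge-\frac{(1-\tau)(1-2\tau)}{w}\ge-1 .
\]
For $\tau'>\tau$ we have $g(\tau')\ge q(\sigma_\tau,\tau')$. So the lower right derivative of $t\,g(t)$ at $\tau$ is at least $g(\tau)-\tau\ge0$. By continuity, $t\,g(t)$ is nondecreasing on $[0,b]$.

Finally, redefine $g(t)=b$ for all $t\ge b$. Both monotonicity properties now hold on $[0,\infty)$, and it remains to check feasibility. For $\sigma\le b$, the value $D_g(\sigma)$ is unchanged, and $q(\sigma,\tau)\le q(\sigma,b)\le b$ for $b<\tau<1$. So all constraints with $\sigma\le b$ hold. For $b<\sigma\le\tau$ we have $\partial F_g/\partial\sigma=\sigma-\tau b\ge0$, and so $F_g(\sigma,\tau)\ge F_g(b,\tau)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $0<c<\rho$ and take $g$ from Lemma~\ref{lem:regular}. For $u=1,\dots,n+1$ let
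\[
g_u=g(u/n),\qquad h_u=\frac{n-u+1}{n}\,g_u .
\]
The sequence $h_u$ is nonincreasing, and $h_{n+1}=0$. When a happy agent takes an item at step $u$, give a share $1-g_u$ to the agent and a share $g_u$ to the item. All other shares are zero. Shares are nonnegative and add up to the welfare. It is therefore enough to show that, for each edge $(a,i)$ of $\opt$ with $v_a(i)=1$, the shares of $a$ and $i$ have expected sum at least $c$.

Condition on all randomness except the position $p$ of $a$ among the agents and the position $\kappa$ of $i$ in the fallback list. These two are independent and uniform on $\{1,\dots,n\}$. Denote the resulting execution by $\mathcal R(p,\kappa)$. An unhappy agent at step $u$ takes one of the first $u$ items of the fallback list, and a happy agent does not consult the list. The lists for $\kappa$ and for $n$ have the same first $\kappa-1$ entries. This gives the following observation.

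\begin{quote}
$(*)$ If a happy agent takes $i$ at step $u$ of $\mathcal R(p,n)$, then he does so in $\mathcal R(p,\kappa)$ for every $\kappa\ge u$. This range of $\kappa$ has probability $(n-u+1)/n$.
\end{quote}

In the \emph{reference run}, $a$ is absent and $\kappa=n$. Let $R_0\supseteq\dots\supseteq R_{n-1}$ be its sets of available items after $0,\dots,n-1$ steps. Let $T$ be the number of these sets that contain $i$. Let $S$ be the number that contain both $i$ and another item liked by $a$. Then $0\le S\le T\le n$ and $T\ge1$. If $T<n$, the $T$th agent of the reference run takes $i$. He likes it, because $i$ is last in the fallback list and at least two items were available. There are three cases for $p$.

\emph{Case $p>T$.} In $\mathcal R(p,n)$ a happy agent takes $i$ at step $T$. By $(*)$, the expected share of $i$ is at least $h_T$.

\emph{Case $S<p\le T$.} In $\mathcal R(p,n)$ agent $a$ chooses from $R_{p-1}$, where $i$ is the only item he likes. By $(*)$, he takes $i$ with probability at least $(n-p+1)/n$. The two shares then sum to $1$.

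\emph{Case $p\le S$.} We first show that $a$ is happy for every $\kappa$. Nobody takes $i$ in the first $p-1$ steps of the reference run. So each of these agents takes his best remaining item of $I\setminus\{i\}$, and his order on $I\setminus\{i\}$ does not depend on $\kappa$. By Lemma~\ref{lem:mono} and induction, all of $R_{p-1}\setminus\{i\}$ is available to $a$ in $\mathcal R(p,\kappa)$. This set contains an item that he likes, so his share is $1-g_p$.

We next show that the expected share of $i$ is at least $h_{T+1}$. We may assume $T<n$. By Lemma~\ref{lem:mono}, the items available after step $T+1$ of $\mathcal R(p,n)$ form a subset of $R_T$. So $i$ is taken at some step $u\le T+1$. If $u\le T$, then $u<n$, and the agent who takes $i$ must like it, as above. If $u=T+1$, he is the $T$th agent of the reference run, who also likes $i$. By $(*)$, the expected share of $i$ is at least $h_u\ge h_{T+1}$.

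Put $\sigma=S/n$ and $\tau=T/n$. Averaging over $p$, the expected sum of the two shares is at least
\[
\frac1n\sum_{p\le S}(1-g_p)+\frac1n\sum_{S<p\le T}\frac{n-p+1}{n}+\sigma h_{T+1}+(1-\tau)h_T .
\]
The first term is at least $\int_0^\sigma(1-g)$, since $g$ is nonincreasing. The second is at least $\int_\sigma^\tau(1-t)\,dt$. The last two add up to
\[
w(\sigma,\tau)g(\tau)+(1-\tau)\Big[\tfrac1ng(\tau)-\sigma\big(g(\tau)-g(\tau+\tfrac1n)\big)\Big].
\]
The bracket is nonnegative. Indeed, $\sigma\le\tau$, and the monotonicity of $t\,g(t)$ gives
\[
\tau\big(g(\tau)-g(\tau+\tfrac1n)\big)\le\tfrac1n g(\tau+\tfrac1n)\le\tfrac1ng(\tau).
\]
So the expected sum is at least $F_g(\sigma,\tau)\ge c$. Letting $c$ tend to $\rho$ completes the proof.
\end{proof}

The proof conditions on the agents' orders of their liked items. It therefore remains valid when these orders are arbitrary but fixed in advance. The next theorem shows that, in the worst case, choosing them at random gains nothing.

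\begin{thm}\label{thm:upper}
For every $\delta>0$ there is an instance with dichotomous preferences and $\nu>0$ on which RSD with uniformly random tie-breaking has expected social welfare at most $(\rho+\delta)\nu$.
\end{thm}

The instance comes from a finite linear program. Fix an integer $m\ge1$ and let $t_j=j/m$. A \emph{type} is a pair of integers $(s,r)$ with $0\le s\le r\le m$. Put
\[
f_{s,r}=t_s+\int_{t_s}^{t_r}(1-t)\,dt .
\]
Informally, an agent of type $(s,r)$ takes other agents' items until time $t_s$. After that he depends on his own item, which other agents take at about time $t_r$ if it is still there.

\begin{lem}\label{lem:lp}
There is a probability distribution $(x_{s,r})$ on types with $\sum f_{s,r}x_{s,r}\le\rho+3/m$ and
\begin{equation}\label{eq:budget}
\sum_{s\le j}w(t_s,t_j)\,x_{s,j}\ \le\ \frac1m\sum_{(s,r):\,s>j}x_{s,r}\qquad(j=0,\dots,m-1).
\end{equation}
\end{lem}
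\begin{proof}
The constraints hold for $x_{0,m}=1$. Let $\lambda$ be the minimum of $\sum f_{s,r}x_{s,r}$ over distributions satisfying them. By linear programming duality there are $\gamma_0,\dots,\gamma_{m-1}\ge0$ such that, with $\gamma_m=0$, every type satisfies
\[
f_{s,r}-\frac1m\sum_{j<s}\gamma_j+w(t_s,t_r)\gamma_r\ge\lambda .
\]
For $g(t)=\gamma_{\lfloor mt\rfloor}$ this says that $F_g(t_s,t_r)\ge\lambda$.

Replace $g$ by $\min\{g,\frac12\}$. This does not decrease $F_g(t_s,t_r)$ when $\gamma_r\le\frac12$, and in particular when $r=m$. When $\gamma_r>\frac12$, identity~\eqref{eq:split} shows that the new function has $F_g(t_s,t_r)\ge F_g(t_s,1)\ge\lambda$. So all the inequalities survive.

Now round any $\sigma\le\tau$ down to the grid. The value $g(\tau)$ does not change. With this value held fixed, $F_g$ is $\frac32$-Lipschitz in each variable. Hence $F_g\ge\lambda-3/m$ everywhere, and $\rho\ge\lambda-3/m$.
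\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $m>4/\delta$, take $x$ from Lemma~\ref{lem:lp}, and let $k\to\infty$. We write $o_P(k)$ for a random quantity whose ratio to $k$ tends to $0$ in probability.

\emph{The instance.} Create $k$ pairs, each consisting of an agent and his \emph{own} item. Give type $(s,r)$ to $kx_{s,r}+O(1)$ of the pairs, and put their items in \emph{class} $r$. An agent of type $(s,r)$ likes his own item. For every $j<s$, he also likes each item of class $j$ with probability $k^{-j/m}$, all these choices being independent. He likes nothing else. Add \emph{dummy} agents who like nothing, and items that nobody likes, until $n=k^2$. Every realization has $\nu=k$. So it suffices to bound the welfare in expectation over both the instance and RSD.

Generate the order of agents by independent uniform arrival times in $[0,1]$. Generate the fallback list by independent uniform labels in $[0,1]$, smaller labels first. Let $\eta=k^{-1/2}$. The empirical distribution functions of the labels and of the dummies' arrival times have uniform deviations of order $1/k$ in probability. Also, only a $1/k$ fraction of the agents are not dummies. So with probability $1-o(1)$, for all $t$ simultaneously, the number of dummies arriving before $t$ is at least the number of labels in $[0,t-\eta]$. Each dummy takes the first available item of the list. Hence, with probability $1-o(1)$,
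\begin{equation}\label{eq:labels}
\text{for every $t$, each item available at time $t$ has label greater than $t-\eta$.}
\end{equation}

\emph{Classes disappear on time.} Call an item of class $j<m$ \emph{late} if it is still available at time $t_{j+1}$. Let $L_j$ be the number of late items of class $j$. We prove by induction on $j$ that $L_j=o_P(k)$.

Let $X_j$ be the number of items of class $j$ available at time $t_j$. Consider such an item, of type $(s,j)$. If its owner arrived during $[t_s,t_j)$, he was happy and took a different item. That item has class less than $s$, so it was late. By induction, this accounts for $o_P(k)$ items. Under~\eqref{eq:labels}, each of the other items has label greater than $t_j-\eta$ and an owner who arrives outside $[t_s,t_j)$. These two conditions hold together with probability $w(t_s,t_j)+o(1)$, independently for different pairs. Thus
\[
X_j\le k\sum_{s\le j}w(t_s,t_j)x_{s,j}+o_P(k).
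\]
Let $N_j$ be the number of agents with $s>j$ who arrive during $[t_j,t_{j+1})$. By the law of large numbers and~\eqref{eq:budget}, we have $X_j\le N_j+o_P(k)$.

Fix $\alpha>0$. Call one of these $N_j$ agents \emph{stray} if at least $\alpha k$ items of class $j$ are available when he arrives, and yet he does not take an item of class at most $j$. His random edges are independent of everything that happened before his arrival. So if $\alpha k$ items of class $j$ are available, then with probability $1-o(1)$ he likes at least $\frac\alpha2k^{1-j/m}$ of them. Here we use that $k^{1-j/m}\to\infty$. The expected number of items that he likes in higher classes, his own included, is at most $2k^{1-(j+1)/m}$. He chooses uniformly among the available items that he likes. Hence he is stray with probability at most $o(1)+4k^{-1/m}/\alpha$, and there are $o_P(k)$ stray agents.

Suppose that $L_j\ge\alpha k$. Then each of the $N_j$ agents who is not stray takes an item of class at most $j$. At most $\sum_{l<j}L_l$ of them take an item of class less than $j$. Therefore, on this event,
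\[
\alpha k\le L_j\le X_j-N_j+\#\{\text{stray agents}\}+\sum_{l<j}L_l\le o_P(k).
\]
So the event has probability $o(1)$. As $\alpha$ was arbitrary, the induction is complete. Since $L_j\le k$, we also have $\E[L_j]=o(k)$.

\emph{The welfare.} Consider a happy agent of type $(s,r)$ who does not take a late item. Either he arrives before $t_s$, or he takes his own item at some time $t$ between $t_s$ and $\min\{t_{r+1},1\}$. In the second case, under~\eqref{eq:labels}, the label of that item exceeds $t-\eta$. The two possibilities have total probability at most $f_{s,r}+1/m+o(1)$. Agents who take late items contribute $o(k)$ in expectation. By Lemma~\ref{lem:lp}, the expected welfare is at most $(\rho+4/m+o(1))k$, which is less than $(\rho+\delta)k$ for large $k$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with Lemma~\ref{lem:value}, prove Result~\ref{res:main}.

\section{Normalized preferences and truthful mechanisms}

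In this section values lie in $[0,1]$, and we may assume $\nu>0$. Let $\omega_i$ be the value of the edge of $\opt$ that contains item $i$, so that $\sum_i\omega_i=\nu$. We begin with RSD, following the insertion argument of~\cite{BCK}.

\begin{thm}\label{thm:half}
With normalized preferences, RSD has expected social welfare at least $\frac{\nu(\nu+1)}{2(n+1)}\ge\frac{\nu^2}{2n}$.
\end{thm}
\begin{proof}
Let each agent break his ties in advance, independently of the others. Let $U_i$ be the step at which item $i$ is taken. Fix $(a,i)\in\opt$ and condition on everything except the position $p$ of $a$. Define $T$ from the run without $a$, as in Section~\ref{sec:dich}. If $p\le T$, then $a$ gets value at least $\omega_i$, and $U_i\le T+1$ by Lemma~\ref{lem:mono}. If $p>T$, then $U_i=T$. So the conditional expectation of $U_i$ is at most $T(n+1)/n$, while that of the value of $a$ is at least $\omega_iT/n$. Hence the expected welfare is at least $\E[\sum_i\omega_iU_i]/(n+1)$.

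In any execution, number the items so that $U_i=i$. Then
\[
\nu^2=\sum_i\omega_i\Big(\omega_i+2\sum_{l<i}\omega_l\Big)\le\sum_i\omega_i(2i-1),
\]
so $\sum_i\omega_iU_i\ge\nu(\nu+1)/2$. The second inequality of the theorem follows from $\nu\le n$.
\end{proof}

When $\nu/n$ is small, menus of lotteries nearly double this guarantee. Fix $0<\eps\le\frac14$ and $n\ge\eps^{-2}$, and put
\[
N=\lfloor(1-\eps)n\rfloor-1,\qquad\mu=(1-\eps^2)/n .
\]
We write $\one$ for the all-ones vector and $|x|$ for the sum of the coordinates of $x$. Minima and inequalities between vectors are coordinatewise.

The mechanism $\mathcal M_\eps$ keeps a small \emph{stock} $s_i>0$ of each item. An agent may withdraw any vector that lowers the product of the stocks by a factor of at most $e^{\eps}$, that is, any vector in
\[
K(s)=\Big\{x:\ x_i=s_i(1-e^{-b_i})\text{ for some }b\ge0\text{ with }|b|\le\eps\Big\}.
\]
The vector $r$ records the unallocated part of each item. We denote the report of agent $a$ by $d_a$, and the mean of its coordinates by $\bar d_a$.

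\begin{algorithm}[ht]
Order the agents uniformly at random, and set $s\gets\eps\one$, $r\gets\one$\;
\For{$t=1,\dots,N$, with $a$ the $t$th agent}{
$f\gets r-s-\frac{N-t+1}{n}\one$\;
choose $x\in K(s)$ maximizing $(d_a-\bar d_a\one)\cdot x$, by rule~\eqref{eq:water}\;
give $a$ the lottery $\ell_a=x+\frac{\eps^2-|x|}{n}\one+(1-\eps^2)\frac{f}{|f|}$\;
$r\gets r-\ell_a$ and $s\gets\min\{\eps\one,\ s-x+\mu\one\}$\;
}
Give each remaining agent the lottery $r/(n-N)$\;
Output a random perfect matching with these marginals\;
\caption{$\mathcal M_\eps(A,I)$}
\end{algorithm}

To choose $x$, let $z_i=\max\{d_a(i)-\bar d_a,0\}$. If $z=0$, take $x=0$. Otherwise take
\begin{equation}\label{eq:water}
s_i-x_i=\min\{s_i,\theta/z_i\},\quad\text{where $\theta>0$ solves}\quad\sum_i\ln\max\{1,z_is_i/\theta\}=\eps ,
\end{equation}
with $\theta/0=\infty$. These are the optimality conditions for maximizing $z\cdot x$, which is concave in $b$. Since $x_i=0$ whenever $z_i=0$, the same $x$ maximizes $(d_a-\bar d_a\one)\cdot x$.

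\begin{thm}\label{thm:one}
Let $0<\eps\le\frac14$ and $n\ge\eps^{-2}$. Mechanism $\mathcal M_\eps$ is symmetric and truthful in expectation. With normalized preferences, its expected social welfare is at least
\[
(1-3\eps)\,\frac{\nu^2}{n+\nu/\eps^2}.
\]
In particular, it is at least $(1-4\eps)\nu^2/n$ when $\nu\le\eps^3n$.
\end{thm}
\begin{proof}
\emph{Feasibility and incentives.} Stocks never exceed $\eps$. So $|x|\le\sum_is_ib_i\le\eps^2$ and $|f|=n-N-|s|\ge1$. At the first step $f\ge0$. If $f\ge0$ at step $t$, then $\ell_a$ is a probability vector with $\ell_a\le x+\frac{\eps^2}{n}\one+f$. Therefore
\[
r-\ell_a\ \ge\ s-x+\mu\one+\tfrac{N-t}{n}\one .
\]
This shows that $f\ge0$ at the next step, and that $r\ge0$ at the end. The lotteries thus form a doubly stochastic matrix, and the last line is justified by the Birkhoff--von Neumann theorem.

Fix the order of the agents. The vectors $s$ and $f$ that an agent faces do not depend on his report. His value is $(v_a-\bar v_a\one)\cdot x$ plus a term that he cannot influence, so a true report is optimal. The reports of the last $n-N$ agents are ignored. Symmetry follows from the random order.

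\emph{Removing one agent.} Let $\Phi_a(s)$ be the stock vector after a step of a truthful agent $a$ who faces the positive vector $s$. In~\eqref{eq:water}, $\theta$ is nondecreasing in $s$ and homogeneous of degree one. Hence $\Phi_a$ is monotone, and $\Phi_a(\lambda s)\le\lambda\Phi_a(s)$ for $\lambda\ge1$. Every stock stays at least $\mu/\eps$. This holds initially because $n\ge\eps^{-2}$, and it is preserved because $e^{-\eps}\mu/\eps+\mu\ge\mu/\eps$. So one step multiplies a stock by at most $1+\eps$.

Fix $(a,i)\in\opt$ and the order of the other agents. Let $s^t$ be the stocks after $t$ steps, and let $\tilde s^t$ be the stocks after the first $t$ agents other than $a$, with $a$ omitted. Whatever the position $p$ of $a$, we claim that
\[
s^t\le(1+\eps)\,\tilde s^{t-1}\qquad(t=1,\dots,N).
\]
For $t\le p$ this holds because $s^{t-1}=\tilde s^{t-1}$. For $t>p$ it follows by induction from the two properties of the maps $\Phi$.

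At a position $p\le N$, the menu of $a$ includes withdrawing $(1-e^{-\eps})\tilde s_i^{p-1}$ of item $i$ alone. He receives the best lottery on the menu, and values are nonnegative. So his value is at least $\omega_i(1-e^{-\eps})\tilde s_i^{p-1}$. Averaging over $p$ and summing over agents, the expected welfare is at least
\begin{equation}\label{eq:stock}
\frac{1-e^{-\eps}}{(1+\eps)n}\ \E\Big[\sum_{t=1}^N\sum_i\omega_is_i^t\Big].
\end{equation}

\emph{Stocks are large on average.} Let $b^t$ describe the withdrawal at step $t$. We have
\[
\ln s_i^t-\ln s_i^{t-1}+b_i^t\ \ge\ \frac{\mu}{s_i^t}-\frac{\mu}{\eps}.
\]
Indeed, if $s_i^t<\eps$, the left side equals $-\ln(1-\mu/s_i^t)$. If $s_i^t=\eps$, the left side is nonnegative and the right side is zero. Multiply by $\omega_i$ and sum over $i$ and $t$. Since $s^N\le s^0$, $\omega_i\le1$ and $|b^t|\le\eps$, we get
\[
\sum_{t,i}\frac{\omega_i}{s_i^t}\le\frac{N\eps}{\mu}+\frac{N\nu}{\eps}\le\frac{N\eps}{1-\eps^2}\Big(n+\frac{\nu}{\eps^2}\Big).
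\]
By the Cauchy--Schwarz inequality, $\big(\sum_{t,i}\omega_is_i^t\big)\big(\sum_{t,i}\omega_i/s_i^t\big)\ge(N\nu)^2$. So~\eqref{eq:stock} is at least
\[
\frac Nn\cdot\frac{1-e^{-\eps}}{\eps}\cdot(1-\eps)\cdot\frac{\nu^2}{n+\nu/\eps^2}.
\]
The first two factors are at least $1-\frac32\eps$ and $1-\frac12\eps$, respectively. This proves the bound.
\end{proof}

The constants $\frac12$ and $1$ cannot be improved. Part~(a) below adapts the triangular instance that~\cite{FFZ} used against ordinal mechanisms. Part~(b) is the hardness result of~\cite{ASZ}; we include a proof to make clear that truthfulness in expectation suffices.

\begin{thm}\label{thm:hard}
Let $1\le k\le n$ and $0<\eta<1$, and consider normalized preferences.
\begin{enumerate}
\item[(a)] Every universally truthful mechanism has expected welfare at most $\frac{k(k+1)}{2(n-k+1)}+\eta$ on some instance with $|\nu-k|\le\eta$.
\item[(b)] If $k$ divides $n$, every mechanism that is truthful in expectation has expected welfare at most $\frac{k^2}{n}+\eta$ on some instance with $\nu=k$.
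\end{enumerate}
\end{thm}
\begin{proof}
Relabeling the agents uniformly at random preserves either kind of truthfulness. It replaces the welfare on an instance by its average over all relabelings. So we may assume that the mechanism is symmetric.

(a) Number the agents and the items from $1$ to $n$, and let $u(j)=\eta(n-j)/n^2$. Agents $a>k$ have valuation $u$. Agent $a\le k$ has value $u(j)+1-\eta/n$ for items $j\le a$, and value $u(j)$ for the others. Then $|\nu-k|\le\eta$, and all valuations induce the same strict order.

A deterministic truthful mechanism gives an agent the same item for any two of his reports that induce the same strict order. So the lottery of agent $a\le k$ would not change if he reported $u$. He would then be one of $n-k+1$ agents with equal reports. Hence he gets one of the first $a$ items with probability at most $a/(n-k+1)$. Summing over $a$, and adding at most $\eta$ for the contribution of $u$, gives the bound.

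(b) Split the agents into $k$ equal groups. Members of group $j$ value only item $j$: one of them at $1$, and the others at $\eta/k$. The first of these gets item $j$ with the same probability whether he reports $1$ or $\eta/k$, by truthfulness in both directions. By symmetry this probability is at most $k/n$. Summing over the groups gives the bound.
\end{proof}

Letting $k\to\infty$ and $k/n\to0$ in Theorem~\ref{thm:hard} completes the proofs of Results~\ref{res:half} and~\ref{res:one}.

\section{Open question}

Our tight instances have maximum welfare much smaller than $n$. It is natural to ask for the exact guarantees when $\nu/n$ is a fixed constant. For dichotomous preferences, we do not know the ratio of RSD when all agents can be made happy at once, although Theorem~\ref{thm:lower} applies. For normalized preferences, we do not know whether a mechanism that is truthful in expectation can obtain $(1-o(1))\nu^2/n$ when $\nu$ is proportional to $n$.

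\end{document}
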